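\documentclass[a4paper,12pt]{article}

\usepackage{fullpage,parskip,enumitem,cite}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\setlist{nolistsep}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{fact}[proposition]{Fact}
\newtheorem{remark}[proposition]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\Prox}{Prox}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Mo}{\mathcal{M}}
\newcommand{\cran}{\overline{\ran}}
\newcommand{\pol}{(\rec C)^\ominus}
\newcommand{\ip}[2]{\left\langle #1\mid #2\right\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\half}{\tfrac12}
\newcommand{\TDR}{T_{\rm DR}}
\newcommand{\TPP}{T_{\rm PP}}

\title{\bfseries\sffamily A Short Proof of Infeasibility Detection in the Douglas-Rachford and Proximal-Point Algorithms}
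\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banjac and Lygeros \cite{BL} proved that, when a convex quadratic function is minimized over a convex constraint in a real Hilbert space, the increments of the Douglas-Rachford and proximal-point algorithms converge to certificates of primal and dual strong infeasibility.
We give a short proof that covers both algorithms.
The limit of the increments is a projection, and the inequality characterizing it involves a free vector, a normal vector to the constraint set, and a point of that set.
Varying these one at a time yields the certificates.
\end{abstract}

\section{Introduction}\label{sec:intro}

Several first-order solvers detect infeasibility by inspecting the differences of successive iterates.
For the Douglas-Rachford algorithm with a quadratic objective, this test was justified in \cite{BGSB} for structured constraint sets in finite dimensions.
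Banjac and Lygeros \cite{BL} extended the result to arbitrary closed convex sets in Hilbert spaces, and to the proximal-point algorithm.

The earlier proofs draw on two techniques.
The first follows the diverging iterates.
In \cite{BL}, one studies projections of a linearly growing sequence onto a convex set, proves weak and then strong convergence after rescaling, and passes to the limit in a series of inner products.
The second starts from a formula for the closure of the range of the displacement operator.
Banjac \cite{Ban} recovers the finite-dimensional Douglas-Rachford result in this way from the range theorem of \cite{BHM}, together with a calculus of recession cones and functions; see \cite{BM,Mou} for related work in Hilbert spaces.
Closest to our argument is the analysis of the primal-dual hybrid gradient method by Jiang, Moursi, and Vavasis \cite{JMV}.
They compute the closure of the range of the optimality operator (their Thm.~3.4), apply the projection inequality to it (their Prop.~3.11), and obtain the kernel conditions from rescaled iterates (their Prop.~4.2).
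A counterpart of \cite{Ban} for a linearized splitting method with box constraints appears in \cite{BPMS}.

We take from \cite{Ban,JMV} the idea of using the projection inequality, but apply it directly to the residuals of the optimality conditions.
In this form it already contains all the certificate conditions, so neither a range formula nor limits of rescaled iterates are needed.
The work is done in Prop.~\ref{prop:key}, which mentions no algorithm, and each algorithm then requires only a change of variables.
Beyond elementary Hilbert space geometry, we use just the classical results that also underlie \cite{BL}: the two iterations are averaged, and the increments of an averaged iteration converge.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:aux} proves the key proposition.
Section~\ref{sec:dra} deduces \cite[Props.~4.3 and 4.4]{BL}, and Section~\ref{sec:ppa} deduces \cite[Props.~5.3 and 5.4]{BL}.
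Statement numbers in \cite{BL} refer to its arXiv version.

\subsection{Notation}

Throughout, $\Hs$, $\Hs_1$, $\Hs_2$ are real Hilbert spaces and $\to$ denotes norm convergence.
The increments of a sequence are $\delta s_{n+1}\coloneqq s_{n+1}-s_n$.
An operator is \emph{averaged} if it equals $(1-\theta)\Id+\theta S$ with $S$ nonexpansive and $0<\theta<1$.
For a nonempty closed convex set $C$, we write $\iota_C$ for its indicator function, $P_C$ for the projection onto it, and
\begin{align*}
  \sigma_C(y)&=\sup\nolimits_{c\in C}\ip{c}{y}, &
  N_Cz&=\{y \mid (\forall c\in C)\ \ip{c-z}{y}\le0\}\quad(z\in C),\\
  \rec C&=\{u\mid C+u\subseteq C\}, &
  C^\ominus&=\{y\mid \sigma_C(y)\le0\}.
\end{align*}
The notation $y\in N_Cz$ always includes the requirement $z\in C$.
The projection theorem says that
\begin{equation}\label{eq:proj}
  z=P_Cv\iff v-z\in N_Cz.
\end{equation}
For a nonempty closed convex cone $K$, such as $\rec C$, it gives the easy half of Moreau's decomposition:
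\begin{equation}\label{eq:moreau}
  a\in K,\quad b\in K^\ominus,\quad \ip{a}{b}=0
  \quad\Longrightarrow\quad
  a=P_K(a+b),\quad b=P_{K^\ominus}(a+b).
\end{equation}

\section{Problem of Interest}\label{sec:problem}

Let $Q\colon\Hs_1\to\Hs_1$ and $A\colon\Hs_1\to\Hs_2$ be bounded linear operators, with $Q$ self-adjoint and positive semidefinite.
Let $q\in\Hs_1$, and let $C\subseteq\Hs_2$ be nonempty, closed, and convex.
We study the problem
\begin{equation}\label{eq:primal}
  \underset{x\in\Hs_1}{\rm minimize}\quad \half\ip{Qx}{x}+\ip{q}{x}
  \qquad\text{subject to}\quad Ax\in C.
\end{equation}
The assumption of \cite{BL} that $Q$ and $A$ have closed ranges will not be needed.

\subsection{Optimality Conditions}

A triple $(x,z,y)$ satisfies the optimality conditions of \eqref{eq:primal} if $y\in N_Cz$, $Qx+q+A^*y=0$, and $z-Ax=0$.
Keeping the inclusion and recording the errors in the two equations gives the \emph{residual set}
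\[
  \Rs\coloneqq\big\{(Qx+q+A^*y,\ z-Ax)\ \big|\ x\in\Hs_1,\ z\in C,\ y\in N_Cz\big\}.
\]

\subsection{Infeasibility Certificates}

Put
\[
  \Ps\coloneqq C-\ran A,\qquad \Ds\coloneqq q+\ran Q+A^*\big(\pol\big).
\]
Problem \eqref{eq:primal} is \emph{strongly infeasible} if $0\notin\overline{\Ps}$, and its dual is strongly infeasible if $0\notin\overline{\Ds}$.
If $y\in N_Cz$ and $u\in\rec C$, then $z+u\in C$ and so $\ip{u}{y}\le0$.
Hence $N_Cz\subseteq\pol$ and $\Rs\subseteq\Ds\times\Ps$.

Expanding the inner products, and using continuity to pass to the closures, gives
\begin{subequations}\label{eq:weak}
\begin{align}
  A^*\bar y=0
  &\quad\Longrightarrow\quad (\forall p\in\overline{\Ps})\quad \ip{p}{\bar y}\le\sigma_C(\bar y),\\
  Q\bar x=0,\ \ A\bar x\in\rec C
  &\quad\Longrightarrow\quad (\forall d\in\overline{\Ds})\quad \ip{d}{\bar x}\le\ip{q}{\bar x}.
\end{align}
\end{subequations}
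This yields the certificates of \cite[Prop.~3.1]{BGSB}.
A vector $\bar y$ with $A^*\bar y=0$ and $\sigma_C(\bar y)<0$ certifies that \eqref{eq:primal} is strongly infeasible.
A vector $\bar x$ with $Q\bar x=0$, $A\bar x\in\rec C$, and $\ip{q}{\bar x}<0$ certifies the same for the dual.

\section{Auxiliary Results}\label{sec:aux}

\begin{fact}[{\cite[Lem.~4]{Pazy}, \cite[Cor.~2.3]{BBR}}]\label{fact:bbr}
Let $T\colon\Hs\to\Hs$ be averaged, $s_0\in\Hs$, and $s_n=T^ns_0$.
Then $\cran(T-\Id)$ is convex, and $\delta s_n\to\delta s\coloneqq P_{\cran(T-\Id)}(0)$.
\end{fact}

By \eqref{eq:proj}, the limit satisfies
\begin{equation}\label{eq:vi}
  (\forall t\in\ran(T-\Id))\quad \ip{t-\delta s}{\delta s}\ge0.
\end{equation}
For both algorithms, \eqref{eq:vi} will turn out to be the hypothesis of the next proposition.

\begin{proposition}\label{prop:key}
Let $(\bar x,\bar y)\in\Hs_1\times\Hs_2$ and $(\bar d,\bar p)\in\overline{\Rs}$ satisfy
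\begin{equation}\label{eq:hyp}
  (\forall(d,p)\in\Rs)\quad
  \ip{d}{\bar x}+\ip{p}{\bar y}\le\ip{\bar d}{\bar x}+\ip{\bar p}{\bar y}.
\end{equation}
Then
\begin{enumerate}[label=(\roman*)]
  \item $A\bar x\in\rec C$ and $\bar y\in\pol$.
  \item $Q\bar x=0$ and $A^*\bar y=0$.
  \item $\ip{q}{\bar x}=\ip{\bar d}{\bar x}$ and $\sigma_C(\bar y)=\ip{\bar p}{\bar y}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mu$ be the right-hand side of \eqref{eq:hyp}.
By the definition of $\Rs$,
\[
  \ip{x}{Q\bar x-A^*\bar y}+\ip{y}{A\bar x}+\ip{z}{\bar y}+\ip{q}{\bar x}\le\mu
\]
for all $x\in\Hs_1$, $z\in C$, and $y\in N_Cz$.
Here $x$ is free, $y$ may be multiplied by any positive number, and $y=0$ is allowed at every $z\in C$.
These three observations give, in turn,
\begin{subequations}
\begin{gather}
  Q\bar x=A^*\bar y,\label{eq:a}\\
  \ip{y}{A\bar x}\le0\quad\text{whenever }y\in N_Cz,\label{eq:b}\\
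  \ip{q}{\bar x}+\sigma_C(\bar y)\le\mu.\label{eq:c}
\end{gather}
\end{subequations}

(i): For $c\in C$, put $z=P_C(c+A\bar x)$ and $y=c+A\bar x-z\in N_Cz$.
By \eqref{eq:b}, $\norm{y}^2=\ip{y}{c-z}+\ip{y}{A\bar x}\le0$, so $c+A\bar x=z\in C$.
Next, if $u\in\rec C$, then $c+ku\in C$ for all positive integers $k$.
As $\sigma_C(\bar y)$ is finite by \eqref{eq:c}, this forces $\ip{u}{\bar y}\le0$.

(ii): By \eqref{eq:a} and (i), $\ip{Q\bar x}{\bar x}=\ip{\bar y}{A\bar x}\le0$.
Since $Q$ is self-adjoint and positive semidefinite, $Q\bar x=0$, and then $A^*\bar y=0$ by \eqref{eq:a}.

(iii): By (i), (ii), and \eqref{eq:weak}, we have $\ip{\bar d}{\bar x}\le\ip{q}{\bar x}$ and $\ip{\bar p}{\bar y}\le\sigma_C(\bar y)$.
The left-hand sides add up to $\mu$, so by \eqref{eq:c} neither inequality is strict.
\end{proof}

The closing device of two inequalities with a tight sum also occurs in the proof of \cite[Prop.~4.4]{BL}, where the bound on the sum is obtained from a limit along the iterates.

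\section{Douglas-Rachford Algorithm}\label{sec:dra}

Fix $\alpha\in\left]0,2\right[$.
From an arbitrary $(x_0,v_0)$, the iteration studied in \cite{BGSB,BL} is
\begin{subequations}\label{eq:dr}
\begin{align}
  z_n&=P_Cv_n,\qquad y_n=v_n-z_n,\\
  \tilde x_n&=\argmin_{x\in\Hs_1}\big(\half\ip{Qx}{x}+\ip{q}{x}+\half\norm{x-x_n}^2+\half\norm{Ax-z_n+y_n}^2\big),\label{eq:dr:x}\\
  (x_{n+1},v_{n+1})&=(x_n,v_n)+\alpha\,(\tilde x_n-x_n,\ A\tilde x_n-z_n).\label{eq:dr:up}
\end{align}
\end{subequations}

\begin{fact}[\cite{LM}]\label{fact:dr}
The map $\TDR\colon(x_n,v_n)\mapsto(x_{n+1},v_{n+1})$ is averaged.
Indeed, it equals $(1-\tfrac\alpha2)\Id+\tfrac\alpha2(2\Prox_f-\Id)(2\Prox_g-\Id)$ for
$f(x,z)=\half\ip{Qx}{x}+\ip{q}{x}+\iota_{\{0\}}(Ax-z)$ and $g(x,z)=\iota_C(z)$, and reflected proximity operators are nonexpansive.
\end{fact}

\begin{proposition}\label{prop:dr}
Let $(\delta x,\delta v)\coloneqq P_{\cran(\TDR-\Id)}(0)$, $\delta z\coloneqq P_{\rec C}(\delta v)$, and $\delta y\coloneqq P_{\pol}(\delta v)$.
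Then
\begin{enumerate}[label=(\roman*)]
  \item $A\delta x=\delta z$, $Q\delta x=0$, and $A^*\delta y=0$.
  \item $\ip{q}{\delta x}=-\alpha^{-1}\big(\norm{\delta x}^2+\norm{A\delta x}^2\big)$ and $\sigma_C(\delta y)=-\alpha^{-1}\norm{\delta y}^2$.
  \item Both $(\delta x_n,\delta v_n,\delta z_n,\delta y_n)$ and $\tfrac1n(x_n,v_n,z_n,y_n)$ converge to $(\delta x,\delta v,\delta z,\delta y)$.
  \item If $\delta y\ne0$, it certifies strong infeasibility of \eqref{eq:primal}, and if $\delta x\ne0$, it certifies strong infeasibility of the dual.
  Conversely, each kind of strong infeasibility makes the corresponding vector nonzero.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider one step from an arbitrary point $(x,v)$, and let $(d,p)=(Q\tilde x+q+A^*y,\ z-A\tilde x)\in\Rs$.
The minimizer in \eqref{eq:dr:x} is characterized by $x-\tilde x=d-A^*p$, so
\begin{equation}\label{eq:L}
  \TDR(x,v)-(x,v)=-\alpha L(d,p),\qquad L(d,p)\coloneqq(d-A^*p,\ p).
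\end{equation}
Every triple $(\tilde x,z,y)$ with $y\in N_Cz$ occurs in this way: take $v=z+y$ and $x=\tilde x+d-A^*p$.
Thus $\ran(\TDR-\Id)=-\alpha L(\Rs)$.
As $L$ is a bounded linear map with a bounded inverse, $(\delta x,\delta v)=-\alpha L(\bar d,\bar p)$ with
\[
  (\bar d,\bar p)=-\alpha^{-1}(\delta x+A^*\delta v,\ \delta v)\in\overline{\Rs}.
\]
Inequality \eqref{eq:vi} now reads $\ip{(d,p)-(\bar d,\bar p)}{L^*(\delta x,\delta v)}\le0$ for all $(d,p)\in\Rs$.
So Prop.~\ref{prop:key} applies with
\[
  (\bar x,\bar y)=L^*(\delta x,\delta v)=(\delta x,\ \delta v-A\delta x).
\]

(i): Prop.~\ref{prop:key} gives $Q\delta x=0$ and $A^*\bar y=0$, and hence $\ip{A\delta x}{\bar y}=0$.
It also gives $A\delta x\in\rec C$ and $\bar y\in\pol$.
Since $\delta v=A\delta x+\bar y$, \eqref{eq:moreau} shows that $\delta z=A\delta x$ and $\delta y=\bar y$.

(ii): Insert $(\bar d,\bar p)$ into Prop.~\ref{prop:key}(iii), and use $\ip{\delta v}{A\delta x}=\norm{A\delta x}^2$ and $\ip{\delta v}{\delta y}=\norm{\delta y}^2$.

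(iii): Facts~\ref{fact:bbr} and~\ref{fact:dr} give $(\delta x_n,\delta v_n)\to(\delta x,\delta v)$.
By \eqref{eq:dr:up}, the sequence $z_n-Ax_n=\alpha^{-1}(A\delta x_{n+1}-\delta v_{n+1})$ converges, so its increments tend to zero.
Hence $\delta z_n\to A\delta x=\delta z$ and $\delta y_n=\delta v_n-\delta z_n\to\delta y$.
Ces\`aro averaging gives the second limit.

(iv): The first claim follows from (i) and (ii).
If $\delta y=0$, then $0=\bar p+\alpha^{-1}A\delta x\in\overline{\Ps}+\ran A=\overline{\Ps}$.
If $\delta x=0$, then $\delta v=\delta y$, and so $0=\bar d\in\overline{\Ds}$.
\end{proof}

\section{Proximal-Point Algorithm}\label{sec:ppa}

The optimality conditions can be written as $0\in\Mo(x,y)$, where
\[
  \Mo(x,y)\coloneqq\{(Qx+q+A^*y,\ z-Ax)\mid z\in C,\ y\in N_Cz\}.
\]
This is the operator used in \cite{BL}, because $y\in N_Cz$ is equivalent to $z\in\partial\sigma_C(y)$.
Its range is $\Rs$.
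For $\gamma>0$, put $\TPP\coloneqq(\Id+\gamma\Mo)^{-1}$.
From an arbitrary $(x_0,y_0)$, the algorithm and its auxiliary sequences are
\[
  (x_{n+1},y_{n+1})=\TPP(x_n,y_n),\qquad
  v_{n+1}=Ax_{n+1}+\gamma^{-1}y_n,\qquad
  z_{n+1}=P_Cv_{n+1}.
\]

\begin{fact}[{\cite{Roc}, \cite[Prop.~23.8]{BC}}]\label{fact:pp}
The operator $\Mo$ is maximally monotone, so $\TPP$ is single-valued, everywhere defined, and averaged.
\end{fact}

\begin{proposition}\label{prop:pp}
Let $(\delta x,\delta y)\coloneqq P_{\cran(\TPP-\Id)}(0)$, $\delta v\coloneqq A\delta x+\gamma^{-1}\delta y$, and $\delta z\coloneqq P_{\rec C}(\delta v)$.
Then
\begin{enumerate}[label=(\roman*)]
  \item $A\delta x=\delta z$, $Q\delta x=0$, $A^*\delta y=0$, and $\delta y=\gamma P_{\pol}(\delta v)$.
  \item $\ip{q}{\delta x}=-\gamma^{-1}\norm{\delta x}^2$ and $\sigma_C(\delta y)=-\gamma^{-1}\norm{\delta y}^2$.
  \item Statements (iii) and (iv) of Prop.~\ref{prop:dr} hold for these sequences and limits.
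\end{enumerate}
\end{proposition}

\begin{proof}
Since $w'=\TPP w$ is equivalent to $w'-w\in-\gamma\Mo w'$, we have $\ran(\TPP-\Id)=-\gamma\Rs$.
Thus \eqref{eq:vi} is \eqref{eq:hyp} with
\[
  (\bar x,\bar y)=(\delta x,\delta y),\qquad(\bar d,\bar p)=-\gamma^{-1}(\delta x,\delta y)\in\overline{\Rs}.
\]

(i)\&(ii): Apply Prop.~\ref{prop:key}, and then \eqref{eq:moreau} with $a=A\delta x$ and $b=\gamma^{-1}\delta y$.

(iii): Facts~\ref{fact:bbr} and~\ref{fact:pp} give $(\delta x_n,\delta y_n)\to(\delta x,\delta y)$, and hence $\delta v_n\to\delta v$.
The second component of the iteration says that $y_{n+1}\in N_Cz$ for $z=Ax_{n+1}-\gamma^{-1}\delta y_{n+1}$.
As $v_{n+1}=z+\gamma^{-1}y_{n+1}$, \eqref{eq:proj} gives $z=z_{n+1}$.
So $z_n-Ax_n$ converges, which implies $\delta z_n\to A\delta x$, and Ces\`aro averaging applies as before.
Finally, a nonzero $\delta y$ or $\delta x$ is a certificate by (i) and (ii).
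Conversely, $\delta y=0$ gives $0=\bar p\in\overline{\Ps}$, and $\delta x=0$ gives $0=\bar d\in\overline{\Ds}$.
\end{proof}

This completes the proof of the main results of \cite{BL}.
The two remarks below concern an intermediate step of that paper which we did not need.

\begin{remark}\label{rem:gap}
The limit $\tfrac1n\ip{z_n}{y_n}\to\sigma_C(\delta y)$ of \cite[Cors.~4.2(vi) and 5.2(vi)]{BL} can be recovered afterwards.
Let $\xi_n=\tilde x_n$ for the first algorithm and $\xi_n=x_n$ for the second, and let $(d_n,p_n)$ be the residual of $(\xi_n,z_n,y_n)$.
Then $\tfrac1n\xi_n\to\delta x$ and $(d_n,p_n)\to(\bar d,\bar p)$.
For every $c\in C$,
\[
  \ip{c}{y_n}\le\ip{z_n}{y_n}
  =\ip{p_n}{y_n}+\ip{d_n-q-Q\xi_n}{\xi_n}
  \le\ip{p_n}{y_n}+\ip{d_n-q}{\xi_n}.
\]
After division by $n$, the left-hand side tends to $\ip{c}{\delta y}$ and the right-hand side tends to $\sigma_C(\delta y)$, by Prop.~\ref{prop:key}(iii).
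Taking the supremum over $c$ proves the claim.
\end{remark}

\begin{remark}
In \cite[Prop.~3.2(iv)]{BL}, the same limit is asserted for $z_n=P_Cv_n$ and $y_n=v_n-z_n$ whenever $\tfrac1nv_n$ converges.
It fails in that generality.
For $C=\{(a,b)\in\mathbb{R}^2\mid b\ge a^2\}$ and $v_n=(3\sqrt n,\,n-1)$, we have $z_n=(\sqrt n,\,n)$ and $y_n=(2\sqrt n,\,-1)$.
Then $\tfrac1nv_n\to(0,1)$ and $\tfrac1ny_n\to0$, but $\tfrac1n\ip{z_n}{y_n}=1\ne\sigma_C(0)$.
The main results of \cite{BL} are unaffected, since their proof needs only the valid inequality $\liminf\tfrac1n\ip{z_n}{y_n}\ge\sigma_C(\delta y)$.
\end{remark}

\end{document}
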